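# Tight Linear-Circuit Bounds for Generation from Wide Symmetric Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

SpectraLDS replaces a symmetric linear dynamical system with $d$ inputs and outputs by a recurrence that spends about $d^2\log L\log(1/\varepsilon)$ operations per token, for horizon $L$ and error $\varepsilon$. We determine how far this cost can be reduced by programs made of multiply-adds, with arbitrary preprocessing of the system. Let $\ell=\log(1/\varepsilon)$, and suppose that $\ell^2\le d\le e^{\sqrt\ell}$ and $\ell^2\le L\le1/\varepsilon$. For the hardest system, the amortized cost per token is $\Theta(d^2\ell\log L)$ for time-invariant programs. It is $\Theta(d^2\log\ell)$ for time-varying programs whose constants and error amplification are polynomial in $1/\varepsilon$, and $(1+o(1))d^2$ when these are unrestricted. The main result is the lower bound $\Omega(d^2\log\ell)$. Its proof also shows that, in the same model, exact online convolution with $n$ matrix taps needs $\Omega(d^2\log n)$ operations per token. For $d\ge\log n$, this is a logarithmic factor more than offline convolution.

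## 1 Introduction

Long convolutions are convenient to train, but generation must evaluate them one token at a time. A linear dynamical system (LDS),
$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t,$$
does the same work at every step, however long the history is. This has motivated methods that train a convolution and then convert it into a small recurrence.

Spectral filtering [2] and the Spectral Transform Unit (STU) [3] learn systems with symmetric $A$ through a fixed bank of filters. Shah, Fortgang, Druchyna and Hazan [1] convert these filters back into an LDS. Subject to an empirically supported conditioning assumption, their method, SpectraLDS, compresses a symmetric system of any state dimension to $O(d^2\log L\log(1/\varepsilon))$ parameters. Each parameter is used once per token.

We ask how much of this work is necessary. A lower bound on state dimension cannot settle the question, because a program need not touch every state or parameter at every step. The answer depends on whether the program may vary with time, and on how much it may amplify rounding errors.

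### 1.1 Our Contribution

We count amortized multiply-adds in linear straight-line programs. Write $\ell=\log(1/\varepsilon)$. In the range
$$\ell^2\le d\le e^{\sqrt\ell},\qquad \ell^2\le L\le1/\varepsilon, \tag{1}$$
our results read as follows. The theorems themselves cover wider ranges.

- **A lower bound for stable programs.** Some symmetric LDS needs $\Omega(d^2\log\ell)$ operations per token from every program whose constants and error amplification are at most $\mathrm{poly}(1/\varepsilon)$ (Theorem 1). The program may depend on the system in any way.
- **A matching algorithm.** Every symmetric LDS has such a program of cost $O(d^2\log\ell)$, with a cache of the same order as that of SpectraLDS (Theorem 2). The cost bound holds for every horizon.
- **The stability hypothesis is necessary.** With words of $\mathrm{poly}(\ell)$ bits, $(1+o(1))d^2$ operations suffice, and this is optimal (Theorem 3). The whole system then takes as many operations as one memoryless linear layer.
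- **Optimality among recurrences.** Time-invariant programs need $\Theta(d^2\ell\log L)$ operations, so the cost targeted by SpectraLDS is optimal in that class (Theorem 4).

## 2 Related Work

Galanti et al. [5] extend spectral distillation to nonlinear systems and again produce a time-invariant recurrence. Song [6] determines the state dimension needed for power-law memory. Andersson and Yehudayoff [7] prove space lower bounds for online convolution. These lower bounds concern memory, whereas ours concern operations.

Online convolution by transforms of dyadic blocks is classical [8, 9], and FutureFill [4] applies it to sequence models. For smooth kernels, Schädle, López-Fernández and Lubich [10] obtain logarithmic work and memory. Dölz, Egger and Shashkov [11] obtain work per step that is independent of the horizon and quadratic in the order of their expansion. Theorem 2 replaces this polynomial dependence on $\ell$ by a polylogarithmic one. Its ingredients are known: dyadic blocks, multilevel summation [12], spline decimation filters [13], and an order that grows with the level [14].

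The closest lower bound is that of Clifford and Jalsenius [17], which builds on overlap and information-transfer arguments [15, 16]. They show that scalar online convolution needs $\Omega((\delta/w)\log n)$ cell probes per symbol, for $\delta$-bit symbols and $w$-bit cells. Their method charges for information about the stream that crosses a cut in time. With $d$ channels, that is $d$ words per token at each scale. We use the same tree of time intervals but charge for directions in parameter space, which gives $d^2$ at each scale.

Determinant and volume arguments for circuits go back to Morgenstern [18], and Bürgisser and Lotz [19] apply them to offline convolution with bounded coefficients. Our treatment of arbitrary preprocessing is in the spirit of Yomdin's quantitative Sard theorem [20].

Theorem 3 is a border-rank phenomenon. Bini [21] approximates triangular Toeplitz matrices by diagonalizable ones, using a change of basis that is not causal. We perturb the diagonal instead, as Maday and Rønquist [22] do for parallel-in-time solvers, and use the fact that the resulting eigenvector matrix is triangular.

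## 3 Token Generation and Complexity

**Generators.** A *generator* of horizon $L$ runs in rounds $t=0,\dots,L-1$. In round $t$ it receives the coordinates of $u_t\in\mathbb R^d$ and executes instructions
$$v\leftarrow v'+w\,v''.$$
Here $v$ is a new value and $w$ is a real constant. The operands $v',v''$ are input coordinates already received, earlier results, or zero. The generator then names $d$ available values as its output $\hat y_t$.

Its *cost* is the number of instructions divided by $L$. It is *$\varepsilon$-accurate* if $\|\hat y_t-y_t\|_2\le\varepsilon$ for all $t<L$ whenever all $\|u_s\|_2\le1$. The instructions and constants may depend arbitrarily on the system and on $L$ and $\varepsilon$. Recurrences, FFT methods and multipole methods all fit this model.

**Gain.** A generator has *gain at most* $W\ge1$ if two conditions hold. Its constants have modulus at most $W$. Adding 1 to any one input coordinate or result changes every later value by at most $W$. For a generator with $N$ instructions, fixed-point words of $O(\log(WNdL/\varepsilon))$ bits then keep the total rounding error below $\varepsilon$.

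**Time invariance.** A generator is *time-invariant* if every round uses the same instructions, constants and output names. Each operand or output is specified by a position and a lag, and values before round 0 are zero. This includes every LDS, and also recurrences with free delay lines.

| Method or class | Cost per token | Source |
|---|---|---|
| SpectraLDS, under its conditioning assumption | $O(d^2\ell\log L)$ | [1] |
| Dyadic block convolution, with cache $O(dL)$ | $O(d^2\log L)$ | [4, 8, 9] |
| Best time-invariant generator | $\Theta(d^2\ell\log L)$ | Theorem 4 |
| Best generator of gain $\mathrm{poly}(1/\varepsilon)$ | $\Theta(d^2\log\ell)$ | Theorems 1, 2 |
| Best generator of gain $e^{O(\ell^{1+\gamma})}$, fixed $\gamma>0$ | $\Theta(d^2)$ | Theorem 3 |
| Best generator | $(1+o(1))d^2$ | Theorem 3 |

Table 1: Cost for the hardest symmetric LDS in the range (1).

## 4 Problem Background

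### 4.1 Linear Dynamical Systems

Starting from the zero state, an LDS computes $y_t=\sum_{j=0}^tG_ju_{t-j}$ with taps $G_j=CA^jB$. Let $\mathcal S_d$ be the set of such $d\times d$ kernels with $A$ real symmetric, of any dimension, and $\|A\|,\|B\|,\|C\|\le1$. We identify a kernel with its convolution operator. We use two elementary facts.

First,
$$G_j=\sum_i\alpha_i^jM_i,\quad \alpha_i\in[-1,1],\quad\sum_i\|M_i\|\le1\qquad\Longrightarrow\qquad G\in\mathcal S_d. \tag{2}$$
To see this, drop the zero terms and take $A=\bigoplus_i\alpha_iI$. Let $B$ stack the blocks $\|M_i\|^{1/2}I$, and let $C$ concatenate the blocks $\|M_i\|^{-1/2}M_i$.

Second, splitting the spectrum of $A$ by sign gives
$$G_j=G_j^++(-1)^jG_j^-, \tag{3}$$
where $G^\pm\in\mathcal S_d$ have positive semidefinite transition matrices. To apply the second term, multiply the input and output of $G^-$ in round $t$ by $(-1)^t$.

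### 4.2 Spectral Filtering

Let $\mu_L(\alpha)=(1-\alpha)(\alpha^j)_{0\le j<L}$ and $Z_L=\int_0^1\mu_L(\alpha)\mu_L(\alpha)^\top d\alpha$. The spectral filters $\phi_i$ are the unit eigenvectors of $Z_L$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. An STU layer with $k$ filters has taps
$$G_j=\sum_{i\le k}\big(M_i^++(-1)^jM_i^-\big)\phi_i(j).$$
For $\alpha\in[0,1]$, the distance from $\mu_L(\alpha)$ to the span of the first $k$ filters is at most $L^{O(1)}e^{-\Omega(k/\log L)}$ [2]. We use this bound only in Corollary 5.

## 5 Algorithms and Main Results

Throughout, $L\ge2$ and $\ell$ exceeds a sufficiently large absolute constant. The constants $c_1,C_1>0$ are absolute.

### 5.1 The Lower Bound

**Theorem 1.** *Suppose $\ell\ge C_1\log(2d)$. There is $G\in\mathcal S_d$ such that, for all $L\ge\ell$ and $W\ge1$, every $\varepsilon$-accurate generator for $G$ of horizon $L$ and gain at most $W$ has cost at least*
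$$c_1\,d^2\,\frac{\ell}{\ell+\log W}\,\log\frac{\ell}{\log(2d)}.$$

The proof starts from causality. A constant used in round $t$ affects only the response of outputs at or after $t$ to inputs at or before $t$. We attach a determinant to each time interval, which measures how many response directions its constants control.

An interval of length $2m$ controls all the directions that its two halves control. It must also control the taps with lags in $[m,2m)$, which neither half can see. Each scale therefore contributes order $d^2$ directions per token. A symmetric LDS can imitate an arbitrary short kernel at small amplitude, and this supplies the required number of scales. Appendix A.2 gives the proof.

### 5.2 A Matching Multirate Generator

A symmetric LDS is close to a short filter plus another symmetric LDS running at half the rate. Lemma 9 makes this precise, in the form $G\approx F+\mathcal UG'\mathcal D$. Here $\mathcal D$ and $\mathcal U$ are fixed causal maps that halve and double the sampling rate.

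> **Algorithm 1: Multirate generation at level $i$**
>
> **Input:** $G\in\mathcal S_d$ with $A\succeq0$, and a stream $u$.
>
> 1. If the horizon is 1, output $G_0u_0$ and stop.
> 2. Offline, obtain $F$ and $G'$ from Lemma 9, with $b=2$ and order $p_i=\Theta(\ell+i)$.
> 3. Run the short filters $F$, $\mathcal D$ and $\mathcal U$ by Lemma 10.
> 4. In even rounds, pass $\mathcal Du$ to level $i+1$, which runs $G'$ and returns a stream $v$.
> 5. Output $Fu+\mathcal Uv$.

**Theorem 2.** *For every $d$ and $L$, every $G\in\mathcal S_d$ has an $\varepsilon$-accurate generator of cost*
$$O(d^2\log\ell+d\log^2\ell).$$
*Its gain is at most $W_0=(d\log(L/\varepsilon))^{O(1)}$. It retains $O(d\log L\log(L/\varepsilon))$ values between rounds.*

For gain $\mathrm{poly}(1/\varepsilon)$, Theorems 1 and 2 match whenever $\log\ell\le d\le e^{\ell^{0.99}}$ and $\ell\le L\le e^{1/\varepsilon}$.

### 5.3 One Matrix–Vector Product per Token

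The bound of Theorem 1 weakens as the gain grows. The next algorithm shows that some weakening is unavoidable.

> **Algorithm 2: Causal diagonalization of a short filter**
>
> **Input:** $F(z)=\sum_jF_jz^j$ and a small $\delta>0$. Precompute the matrices $F(t\delta)$. In round $t$:
>
> 1. Form $\tilde u_t=\sum_{j\le t}\frac{\delta^{-j}}{j!}\,u_{t-j}$.
> 2. Form $v_t=F(t\delta)\,\tilde u_t$.
> 3. Output $\hat y_t=\sum_{j\le t}\frac{(-\delta)^{-j}}{j!}\,v_{t-j}$.

Only step 2 mixes channels. For example, with two taps it gives $\hat y_1=F_0u_1+F_1u_0+\delta F_1u_1$.

**Theorem 3.** *Let $L\ge\ell$.*

*(a) For $0<\gamma\le1$, every $G\in\mathcal S_d$ has an $\varepsilon$-accurate generator of cost $O((d^2+d\ell)/\gamma)$ and gain at most $W_0e^{O(\ell^{1+\gamma})}$.*

*(b) Every $G\in\mathcal S_d$ has an $\varepsilon$-accurate generator of cost*
$$\big(1+O(1/\log\ell)\big)d^2+O(d\ell\log^3\ell)$$
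*and gain at most $W_0e^{O(\ell^2\log^3\ell)}$.*

*(c) If $\ell\ge C_1\log(2d)$, some $G\in\mathcal S_d$ requires cost at least $(1-O(\log(2d)/\ell))d^2$ from every $\varepsilon$-accurate generator, whatever its gain.*

Thus, in the range (1), reaching cost $O(d^2)$ requires $\log W=\Omega(\ell\log\ell)$, and $\log W=O(\ell^{1+\gamma})$ suffices for any fixed $\gamma>0$.

### 5.4 LDS to LDS Distillation

**Theorem 4.** *Suppose $\ell\ge C_1\log(2d)$ and $\ell^2\le L\le1/\varepsilon$. Some $G\in\mathcal S_d$ requires cost $\Omega(d^2\ell\log L)$ from every $\varepsilon$-accurate time-invariant generator, whatever its gain. A diagonal LDS with fixed poles attains cost $O(d^2\ell\log L)$ for every $G\in\mathcal S_d$.*

Adaptive poles, complex poles and structured matrices can therefore improve the worst-case cost of a distilled LDS by only a constant factor.

### 5.5 STU Layers and Exact Convolution

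**Corollary 5.** *An STU layer with $k$ filters and $\|M_i^\pm\|\le1/\varepsilon$ has an $\varepsilon$-accurate generator of cost $O(d^2\log(k\ell)+d\log^2(k\ell))$. Under the hypotheses of Theorem 1, with adjusted constants, its lower bound holds for some such layer with $k=O(\log L\log(L/\varepsilon))$.*

**Corollary 6.** *For every $d$ and every power of two $n\ge2$, there are $n$ taps of size $d\times d$ for which every exact generator of horizon $n$ has cost greater than $d^2\log_2n/400$, whatever its gain.*

For $d\ge\log n$, dyadic block convolution matches Corollary 6. In the same range, an offline FFT costs only $O(d^2)$ per token.

## 6 Conclusion and Discussion

In the range (1), the cost targeted by SpectraLDS is optimal among time-invariant linear programs. Time variation reduces it to $\Theta(d^2\log\log(1/\varepsilon))$. Any further asymptotic reduction requires gain superpolynomial in $1/\varepsilon$.

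These results are asymptotic, and we have not tested the algorithms on hardware. Theorem 3 saves arithmetic operations by using longer words, so it does not imply a saving in bit operations. The lower bounds concern dense layers and do not apply to the tensor-dot layers used in the language experiments of [1]. The exact trade-off between cost and gain remains open, as does the cost for nonlinear programs.

## A Appendix

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $d$, $L$ | width and horizon |
| $\varepsilon$, $\ell$ | error, and the natural logarithm of $1/\varepsilon$ |
| $W$, $N$ | gain and number of instructions |
| $T(x)$ | block lower-triangular Toeplitz matrix with block $(t,s)$ equal to $x_{t-s}$ |
| $[z^j]R$ | coefficient of $z^j$ in the series $R$ |

### A.2 Analysis of Theorem 1

Fix a power of two $n\ge2$ and put $\nu=nd^2$. Identify $\mathbb R^\nu$ with lists of $n$ taps of size $d\times d$. The space of $nd\times nd$ matrices carries the Frobenius norm. We first prove the linearized statement.

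**Lemma 7.** *Let $X_1,\dots,X_N$ be $nd\times nd$ matrices and let $t_1,\dots,t_N\in\{0,\dots,n-1\}$. Assume that block $(t,s)$ of $X_i$ is zero unless $s\le t_i\le t$. Put $Jv=\sum_iv_iX_i$.*

*Let $Y\subseteq\mathbb R^\nu$ be a subspace of codimension at most $d^2/2$, and let $K:Y\to\mathbb R^N$ be linear. Suppose that $J$ and $K$ have operator norm at most $R$, that $0<\delta\le1/8$, and that*
$$\|JKx-T(x)\|_F\le\delta\|x\|\qquad(x\in Y).$$
*Then*
$$N\log(1+R^4/\delta^2)\ge\tfrac14\,d^2n\log_2n\,\log(1/\delta).$$

*Proof.* For an interval $I$ of rounds, let $v_I$ be the restriction of $v$ to $\{i:t_i\in I\}$. The principal $I\times I$ block of $X_i$ vanishes unless $t_i\in I$. Hence the $I\times I$ block of $Jv$ is a linear function $J_Iv_I$ of $v_I$ alone. Put $\lambda=R/\delta$ and define the quadratic form
$$q_I(v_I)=\|v_I\|^2+\lambda^2\|J_Iv_I\|_F^2.$$

Let $I$ be dyadic, with halves $I_1,I_2$ of length $m$. The coordinates of $v_I$ split into those of $v_{I_1}$ and $v_{I_2}$. The two smaller principal blocks are disjoint parts of the larger one. Therefore
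$$q_I\ge q_{I_1}\oplus q_{I_2}. \tag{4}$$

Consider those $x\in Y$ whose taps vanish outside $[m,2m)$. They form a subspace of dimension at least $md^2-d^2/2\ge md^2/2$. For such $x$, the matrix $T(x)$ vanishes on $I_1\times I_1$ and $I_2\times I_2$, while its $I\times I$ block contains every nonzero tap. Thus $v=(Kx)_I$ satisfies
$$q_I(v)\ge\lambda^2(1-\delta)^2\|x\|^2\ge\tfrac14\lambda^2\|x\|^2,$$
$$(q_{I_1}\oplus q_{I_2})(v)\le(R^2+\lambda^2\delta^2)\|x\|^2=2\lambda^2\delta^2\|x\|^2.$$
The first inequality shows that $x\mapsto v$ is injective. On its image, the ratio of the two forms is at least $1/(8\delta^2)\ge1/\delta$.

By (4), every generalized eigenvalue of $q_I$ relative to $q_{I_1}\oplus q_{I_2}$ is at least 1. By the Courant–Fischer theorem, at least $md^2/2$ of them are at least $1/\delta$. So
$$\log\det q_I\ge\log\det q_{I_1}+\log\det q_{I_2}+\tfrac12md^2\log(1/\delta).$$

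Sum this over the dyadic tree. Each of the $\log_2n$ levels contributes $\frac14nd^2\log(1/\delta)$. The leaf determinants are at least 1, and the root determinant is at most $(1+\lambda^2R^2)^N$. ∎

The constants of a generator need not depend linearly, or even continuously, on the kernel. The next proposition deals with this. Put
$$\rho=\frac1{d(2n)^n}.$$

**Proposition 8.** *There is an absolute $c_0>0$ such that the following holds when $n^3\log(2d)\le c_0\ell$. For all $g\in[-1,1]^\nu$ outside a set of volume at most $\varepsilon^{d^2/10}$, every $\varepsilon$-accurate generator of horizon $n$ for the taps $\rho g$, with $N$ instructions and gain at most $W$, satisfies*
$$N(\ell+\log W)>\frac{\ell\,d^2n\log_2n}{200}. \tag{5}$$

*Proof.* Put $a=nd$ and $\tau=\varepsilon^{1/2}$. If $c_0$ is small, then $2a^2/\rho\le1/\tau$ and $\varepsilon^{1/4}\le1/8$.

*Step 1: fix the shape.* The *shape* of a generator is all its data except the constants. A generator that violates (5) has $N\le a^2$. A shape specifies a round and two operands for each instruction, and names $a$ outputs. There are therefore $a^{O(a^2)}$ relevant shapes.

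Fix one. If $N=0$, it computes a fixed matrix, and the $g$ that it serves lie in a cube of volume $(2\varepsilon/\rho)^\nu\le\tau^\nu$. Otherwise, define $W$ by equality in (5). Every violating generator of this shape has gain at most $W$, so we may assume $W\ge1$.

Let $\Phi(w)$ be $1/\rho$ times the input–output matrix obtained with constants $w\in\mathbb R^N$. It is a polynomial map of degree at most $N$. Write $J(w)$ for its derivative.

Suppose that instruction $i$ is $v\leftarrow v'+w_iv''$ and lies in round $t_i$. Then
$$\partial\Phi/\partial w_i=\rho^{-1}c_ib_i^\top,$$
where $b_i$ expresses $v''$ in terms of the inputs, and $c_i$ is the response of the outputs to a unit change in $v$. The vector $b_i$ is supported on rounds at most $t_i$, and $c_i$ on rounds at least $t_i$. So the partial derivatives have the support required by Lemma 7, for every $w$. If the gain at $w$ is at most $W$, their entries have modulus at most $W^2/\rho$.

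Put $V=W^2/\varepsilon$ and
$$\Psi(w,g)=\frac{\|\Phi(w)-T(g)\|_F^2}{\tau^2}+\frac{\|w\|^2+\|J(w)\|_F^2}{V^2}.$$
If $w$ gives an $\varepsilon$-accurate generator for $\rho g$ with gain at most $W$, then
$$\|\Phi(w)-T(g)\|_F\le\frac{a\varepsilon}\rho\le\frac\tau2,\qquad\|w\|\le aW\le\frac V2,\qquad\|J(w)\|_F\le\frac{a^2W^2}\rho\le\frac V2.$$
It therefore suffices to bound the volume of
$$\Omega=\{g\in(-1,1)^\nu:\Psi(w,g)\le3/4\text{ for some }w\}.$$

*Step 2: place the constants on a manifold.* By Sard's theorem, the map $(w,g)\mapsto\nabla_w\Psi$ has a regular value $\theta$ with $\|\theta\|<1/(8V)$. Then
$$\Gamma=\{(w,g):\nabla_w\Psi=\theta,\ \Psi<1,\ g\in(-1,1)^\nu\}$$
is a smooth manifold of dimension $\nu$, or is empty.

For $g\in\Omega$, minimize $\Psi(w,g)-\langle\theta,w\rangle$ over the compact set $\{w:\Psi(w,g)\le1\}$. On this set $|\langle\theta,w\rangle|<1/8$. The minimum is below $7/8$, whereas the objective exceeds $7/8$ wherever $\Psi=1$. A minimizer therefore has $\Psi<1$ and $\nabla_w\Psi=\theta$. Thus $\Omega\subseteq\pi(\Gamma)$, where $\pi(w,g)=g$.

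*Step 3: the manifold is steep.* Map $\Gamma$ into $[-1,1]^M$, where $M=\nu+N+a^2\le3a^2$, by
$$\Lambda(w,g)=\Big(g,\ \frac wV,\ \frac{\Phi(w)-T(g)}\tau\Big).$$
Consider a point of $\Gamma$ at which $d\pi$ is invertible. Near it, $w$ is a smooth function of $g$. Let $K=\partial w/\partial g$ and $E=JK-T$. In the coordinate $g$, the Gram matrix of $d\Lambda$ is
$$P=I+K^\top K/V^2+E^\top E/\tau^2.$$
We claim that
$$\det P\ge\tau^{-d^2/2}. \tag{6}$$

Suppose not. All eigenvalues of $P$ are at least 1, so fewer than $d^2/2$ exceed $1/\tau$. On the span $Y$ of the remaining eigenvectors,
$$\|Kx\|\le V\tau^{-1/2}\|x\|,\qquad\|Ex\|_F\le\tau^{1/2}\|x\|.$$
Also $\|J\|\le V$, since $\Psi<1$. Apply Lemma 7 with $\delta=\varepsilon^{1/4}$ and $R=W^2\varepsilon^{-5/4}$. As $\log(1+R^4/\delta^2)\le8(\ell+\log W)$, we obtain
$$N(\ell+\log W)\ge\frac{\ell\,d^2n\log_2n}{128}.$$
This contradicts the definition of $W$ and proves (6).

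*Step 4: the manifold has small area.* We use Bézout's inequality in the following form [23, §11.5]. For a square polynomial system, the number of real solutions with invertible Jacobian is at most the product of the degrees.

Let $\Lambda_H$ consist of a set $H$ of $\nu$ coordinates of $\Lambda$. A point of $\Gamma$ where $\Lambda_H=x$ and $d\Lambda_H$ is invertible is such a solution of the system $\nabla_w\Psi=\theta$, $\Lambda_H=x$. This system has $N+\nu$ equations of degree at most $2N$. The area formula gives
$$\int_\Gamma|\det d\Lambda_H|\le2^\nu(2N)^{N+\nu}.$$

By the Cauchy–Binet formula and (6),
$$\tau^{-d^2/4}\,|\det d\pi|\le\sum_H|\det d\Lambda_H|$$
everywhere on $\Gamma$; where $d\pi$ is singular this is trivial. Applying the area formula to $\pi$ now yields
$$\operatorname{vol}\Omega\le\int_\Gamma|\det d\pi|\le\tau^{d^2/4}\,2^{M+\nu}(2N)^{N+\nu}\le\varepsilon^{d^2/8}a^{O(a^2)}.$$

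Summing over shapes bounds the exceptional volume by
$$\exp\big(-\ell d^2/8+O(d^2n^2\log(nd))\big).$$
Since $n^2\log(nd)\le n^3\log(2d)\le c_0\ell$, this is at most $\varepsilon^{d^2/10}$ for small $c_0$. ∎

**Proof of Theorem 1.** Let $n$ be the largest power of two with $n^3\log(2d)\le c_0\ell$. If $C_1$ is large, then $2\le n\le\ell$ and $\log n=\Omega(\log(\ell/\log(2d)))$. Choose $g$ outside the exceptional set of Proposition 8.

We realize $\rho g$ by a symmetric system. Let $\alpha_i=i/n$ for $0\le i<n$. Let $\sum_j\lambda_{ij}z^j$ be the Lagrange basis polynomials for these nodes. Their product formula gives $\sum_j|\lambda_{ij}|\le(2n)^{n-1}$. Put $M_i=\rho\sum_j\lambda_{ij}g_j$. Since $\|g_j\|\le d$, we have $\sum_i\|M_i\|\le1$. Interpolating $z^j$ shows that $\sum_i\alpha_i^jM_i=\rho g_j$ for $j<n$. By (2), these are the first taps of some $G\in\mathcal S_d$.

Now take a generator for $G$ and any window of $n$ consecutive rounds. Set all earlier inputs to zero, so that all earlier values vanish. The instructions in the window then form an $\varepsilon$-accurate generator of horizon $n$ for $\rho g$, with no larger gain. Their number satisfies (5). There are at least $L/(2n)$ disjoint windows, so the cost is at least
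$$\frac{d^2\log_2n}{400}\cdot\frac\ell{\ell+\log W}.\qquad∎$$

### A.3 Analysis of Theorem 2

For integers $b,p\ge2$, put
$$Q(z)=\frac{1+z+\dots+z^{b-1}}b,\qquad\sum_jh_jz^j=bQ(z)^p,\qquad r=2p(b-1),$$
$$(\mathcal Du)_m=\sum_sh_{bm-s}u_s,\qquad(\mathcal Uv)_t=\sum_mh_{t-bm}v_m.$$
The value $(\mathcal Du)_m$ is available in round $bm$, and $\mathcal U$ does not need $v_m$ before that round.

The $h_j$ are nonnegative. They sum to 1 on each residue class modulo $b$, because $Q$ vanishes at the nontrivial $b$-th roots of unity. Consequently, $\mathcal U$ does not increase supremum norms. The map $\mathcal D$ increases them by at most a factor $b$, and does not increase 1-norms.

**Lemma 9.** *Let $G\in\mathcal S_d$ have $A\succeq0$. There are $G'\in\mathcal S_d$ with transition matrix $A^b$, and a filter $F$ with $r$ taps of norm at most 1, such that*
$$\|G-F-\mathcal UG'\mathcal D\|\le27\,b^2\sqrt r\,2^{-p}.$$
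*The norm is the operator norm on streams measured by $\sup_t\|u_t\|_2$.*

*Proof.* First consider the scalar kernel $\alpha^j$ with $\alpha\in[0,1]$. Put
$$\kappa(\alpha)=\big(\alpha^{b-1}/Q(\alpha)\big)^{2p}\in[0,1],$$
and take the coarse kernel to be $\kappa(\alpha)\alpha^{bm}$. Let $\omega$ range over the $b$-th roots of unity. The generating function of $\mathcal UG'\mathcal Du$ is
$$\sum_\omega R_\omega(z)\,u(\omega z),\qquad R_\omega(z)=\frac{b\,\kappa(\alpha)\,Q(z)^pQ(\omega z)^p}{1-\alpha^bz^b}.$$

For a series depending on $\alpha$, write $\|R\|_*=\sum_j\sup_{\alpha\in[0,1]}|[z^j]R|$. This norm is submultiplicative. We will use
$$\sum_{m\ge2}\ \sup_{0\le x\le1}(1-x)^2x^{m-2}\le\sum_{m\ge2}\frac4{m^2}<3. \tag{7}$$

*The terms with $\omega\ne1$.* Factor
$$R_\omega=b\kappa\cdot\frac{(1-z^b)^2}{1-\alpha^bz^b}\cdot\Big(\frac{Q(\omega z)}{b(1-z)}\Big)^2\cdot\big(Q(z)Q(\omega z)\big)^{p-2}.$$
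By (7), the first fraction has norm at most $1+2+3=6$. Since $Q(\omega)=0$, the second fraction is a polynomial. It has at most $b$ coefficients, each of modulus at most $1/b$, so its norm is at most 1.

On the unit circle, Parseval's identity gives $\sum_{\omega'}|Q(\omega'z)|^2=1$. Hence $|Q(z)Q(\omega z)|\le1/2$. The last factor has degree less than $r$, so by Cauchy–Schwarz its norm is at most $\sqrt r\,2^{2-p}$. Altogether, $\|R_\omega\|_*\le24b\sqrt r\,2^{-p}$.

*The term with $\omega=1$.* Partial fractions give $R_1=\kappa Q^{2p}\sum_\omega(1-\omega\alpha z)^{-1}$. The polynomial $Q^{2p}$ is palindromic of degree $r$. Hence, for $j\ge r$,
$$[z^j]R_1=\alpha^j+\kappa\sum_{\omega\ne1}(\omega\alpha)^{j-r}Q(\omega\alpha)^{2p}.$$
For $\omega\ne1$ we have $|1-\omega\alpha|\ge\frac12|1-\omega|\ge2/b$, and so $|Q(\omega\alpha)|\le(1-\alpha^b)/2$. Group the indices $j\ge r$ into runs of length $b$ and use (7). Each $\omega\ne1$ contributes at most $3b\,4^{-p}$ to the norm of the error.

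For $j<r$, set $f_j(\alpha)=\alpha^j-[z^j]R_1$. The coefficients of $bQ^{2p}$ are nonnegative and sum to 1 on each residue class. Thus $0\le[z^j]R_1\le1$, and $|f_j|\le1$.

Finally, take $F_j=Cf_j(A)B$ and $G'_m=C\kappa(A)A^{bm}B$. The supremum over $\alpha$ in $\|\cdot\|_*$ is taken separately for each coefficient, so the scalar bounds pass to $A$ by the spectral theorem. Their sum over $\omega\ne1$ is at most $27b^2\sqrt r\,2^{-p}$. ∎

The next lemma is the classical dyadic schedule [8, 9], with matrix taps.

**Lemma 10.** *A filter with $r\ge2$ taps of norm at most 1 has an exact generator of cost $O(d^2\log r+d\log^2r)$ and gain $(dr)^{O(1)}$. It retains $O(dr)$ values. Each value depends on, and influences, only rounds within distance $O(r)$.*

*Proof.* Apply tap 0 directly. For each power of two $m<r$, cut the input into blocks of length $m$. When a block is complete, convolve it with the taps in $[m,2m)$. The result concerns only later outputs, so we add it to their accumulators.

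This takes $2d$ FFTs of length $2m$ and $2m$ complex matrix–vector products. The cost for this $m$ is $O(d^2+d\log(2m))$ per token. Summing over $m$ gives the stated cost.

Every path in the program passes through $O(\log r)$ layers with bounded fan-in and bounded constants, and through at most one matrix–vector product with entries $O(r)$. This gives the gain. The remaining claims follow from the block lengths. ∎

**Proof of Theorem 2.** By (3), it suffices to treat $A\succeq0$ with error $\varepsilon/2$. Run Algorithm 1. Choose $p_i=\Theta(\ell+i)$ so that the error in Lemma 9 at level $i$ is at most $4^{-i-1}\varepsilon$. Level $i$ has horizon $\lceil L/2^i\rceil\le2L/2^i$. The recursion ends at level $i_*=\lceil\log_2L\rceil$, which is computed exactly.

*Accuracy.* The error $e_i$ of level $i$ satisfies $e_i\le4^{-i-1}\varepsilon+2e_{i+1}$. Hence $e_0\le\varepsilon/2$.

*Cost and cache.* The cost is
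$$\sum_i2^{-i}\,O\big(d^2\log(\ell+i)+d\log^2(\ell+i)\big)=O(d^2\log\ell+d\log^2\ell).$$
The number of retained values is $O(d\sum_ip_i)=O(d\log L\log(L/\varepsilon))$.

*Gain.* Every short filter has at most $r=O(\log(L/\varepsilon))$ taps and gain at most $W_1=(dr)^{O(1)}$. A perturbation travels down through maps $\mathcal D$, across filters $F$ or the final product, and up through maps $\mathcal U$.

A unit perturbation at an input, or inside some $\mathcal D$, changes the next input stream by $O(drW_1)$ in 1-norm. Later maps $\mathcal D$ do not increase this norm. So the values inside all maps $\mathcal D$ and $F$ change by $O(drW_1^2)$.

The maps $\mathcal U$ do not increase supremum norms. The output coordinates of each level therefore change by $O(i_*drW_1^2)$. Values inside a map $\mathcal U$ change by at most $O(drW_1)$ times as much. A perturbation that starts later on the path obeys the same bounds. The gain is thus $O(i_*d^2r^2W_1^3)$. ∎

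### A.4 Analysis of Theorem 3

**Lemma 11.** *Let $F$ have $r$ taps of norm at most $a$, where $a\ge1$. Let $n\ge r$ and $0<\eta\le1/2$. For every horizon, $F$ has an $\eta$-accurate generator of cost $(1+r/n)d^2+O(dn)$ and gain $d^{O(1)}(an/\eta)^{O(n)}$.*

*Proof.* Put $m=n+r$ and $\delta=\eta/(4ar^2m)$. Let $S$ be the $m\times m$ down-shift, and let $\Delta=\operatorname{diag}(0,\delta,\dots,(m-1)\delta)$. Since $\Delta S-S\Delta=\delta S$,
$$e^{-S/\delta}\,\Delta\,e^{S/\delta}=S+\Delta.$$
Over $m$ rounds, Algorithm 2 therefore computes
$$(e^{-S/\delta}\otimes I)\ \operatorname{diag}\big(F(t\delta)\big)_{t<m}\ (e^{S/\delta}\otimes I)=\sum_{j<r}(S+\Delta)^j\otimes F_j.$$
The true convolution is $\sum_jS^j\otimes F_j$. In the maximum row-sum norm,
$$\|(S+\Delta)^j-S^j\|\le(1+m\delta)^j-1\le2rm\delta.$$
So the error is at most $2ar^2m\delta=\eta/2$.

Cut the input into blocks of length $n$. Run one copy of Algorithm 2 on each block followed by $r$ zeros, and add the outputs. At most two copies are active in any round, so the error is at most $\eta$. Among the first $L$ rounds, two copies are active in at most $rL/n$. Each active copy uses $d^2+O(dn)$ instructions per round.

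Each copy consists of three matrix products whose entries are at most $\delta^{-m}$, $ar$ and $\delta^{-m}$. This gives the gain. ∎

**Proof of parts (a) and (b).** Put $b=\lceil\log^2\ell\rceil$. Apply Lemma 9 to each kernel in (3), with $p=O(\ell)$ and error $\varepsilon/8$. Run the two coarse systems by Theorem 2, with accuracy $\varepsilon/(8b)$.

The coarse systems receive at most $2L/b$ tokens, so they cost $O(d^2/\log\ell+d)$ per original token. Applying $\mathcal D$ and $\mathcal U$ directly costs $O(d\ell)$. These parts have total error at most $\varepsilon/2$ and gain $(d\log(L/\varepsilon))^{O(1)}$.

It remains to run the filter $F_j=F_j^++(-1)^jF_j^-$ in parallel with them, to accuracy $\varepsilon/2$. It has $r=O(\ell\log^2\ell)$ taps of norm at most 2. Lemma 11 with $n=\lceil r\log\ell\rceil$ proves (b).

For (a), put $\beta=\lceil\ell^\gamma\rceil$ and apply tap 0 directly. For each $m=1,\beta,\beta^2,\dots$ below $r$, divide the taps in $[m,\beta m)$ into $\beta-1$ pieces of length $m$. Divide the input into blocks of length $m$. Let $\hat F_i$ and $\hat u_q$ be their Fourier transforms of length $2m$, with both indices starting at zero.

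These taps contribute the inverse transforms of the sums $\sum_i\hat F_i\hat u_{q-i}$. The $q$-th sum affects outputs from round $(q+1)m$ onward, when block $q$ is already complete. At each frequency we therefore have an online convolution with $\beta-1$ taps, running at rate $1/m$.

View its complex matrices as real matrices of size $2d$. Apply Lemma 11 with $n=\beta$, $a=2r$ and $\eta=\varepsilon/(4r^2)$. The transformed inputs have norm at most $r$, and the inverse transform does not increase the maximum error. Each output receives at most $2r$ contributions, so the total error is at most $\varepsilon/2$.

Each $m$ costs $O(d^2+d\beta+d\log r)$ per token, and there are $O(1/\gamma)$ values of $m$. The gain is $d^{O(1)}(r/\varepsilon)^{O(\beta)}$. This proves (a). ∎

The remaining lower bounds use Warren's theorem [24]. It states that $m\ge N$ real polynomials of degree at most $\Delta\ge1$ in $N$ variables attain at most $(4e\Delta m/N)^N$ sign vectors in $\{-1,1\}^m$.

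**Lemma 12.** *Let $1\le N\le\nu$, and let $q$ be a positive integer. Consider $\Sigma$ polynomial maps $\mathbb R^N\to\mathbb R^\nu$ of degree at most $\Delta$. If the union of their images comes within $1/(3q)$ of every point of $[0,1]^\nu$ in the maximum norm, then*
$$q^\nu\le\Sigma\,(4e\Delta q\nu)^N.$$

*Proof.* Compare each coordinate of a map with the $q$ thresholds $(i-\frac12)/q$, for $1\le i\le q$. Approximations to distinct points of $\{1/q,\dots,1\}^\nu$ give distinct sign vectors with no zero entry. Apply Warren's theorem with $m=q\nu$. ∎

**Proof of part (c).** Consider $A=0$ and $G_0=g/d$, with $g\in[0,1]^{d\times d}$. Let $N\le d^2$ be the least positive integer such that each of these kernels has an $\varepsilon$-accurate generator of horizon 1 with $N$ instructions. There are $(2d)^{O(d^2)}$ shapes.

Apply Lemma 12 with $\nu=d^2$, $\Delta=d^2$ and $q=\lfloor1/(3d\varepsilon)\rfloor$. This gives
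$$d^2\log q\le N\log q+O(d^2\log(2d)).$$
Since $\log q\ge\ell/2$, we obtain $N\ge(1-O(\log(2d)/\ell))d^2$.

Some kernel in the family needs $N$ instructions. This holds by minimality if $N\ge2$, and for $N=1$ because a program without instructions computes a 0–1 matrix. For that kernel, every round of a longer generator needs $N$ instructions, as we see by setting all earlier inputs to zero. ∎

### A.5 Analysis of Theorem 4

**Lower bound.** Put $\sigma=2\pi^2/\ell$ and $k=\lfloor\log L/(4\sigma)\rfloor=\Theta(\ell\log L)$. For $1\le i\le k$, let
$$x_i=e^{-i\sigma},\qquad\alpha_i=\frac{1-x_i}{1+x_i}.$$
Then $1-\alpha_i\ge x_i\ge L^{-1/4}$.

The Blaschke product $\beta_i(z)=\prod_{j\ne i}(z-\alpha_j)/(1-\alpha_jz)$ is bounded by 1 on the unit disc, and
$$|\beta_i(\alpha_i)|=\prod_{j\ne i}\tanh\frac{|i-j|\sigma}2\ge\exp\Big(-\frac2\sigma\int_0^\infty\log\coth\frac u2\,du\Big)=e^{-\pi^2/(2\sigma)}=\varepsilon^{1/4}.$$
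Write $\beta_i(z)/\beta_i(\alpha_i)=\sum_j\lambda_{ij}z^j$. Its coefficients satisfy $|\lambda_{ij}|\le\varepsilon^{-1/4}$.

For $g_1,\dots,g_k\in[0,1]^{d\times d}$, the kernel $G_j=(kd)^{-1}\sum_i\alpha_i^jg_i$ belongs to $\mathcal S_d$ by (2). Since $L\ge\ell^2$, it satisfies
$$g_i=kd\sum_{j\ge0}\lambda_{ij}G_j,\qquad\sum_{j\ge L}\|G_j\|\le L^{1/4}e^{-L^{3/4}}\le\varepsilon.$$

Suppose that each such kernel has an $\varepsilon$-accurate time-invariant generator with $N$ instructions per round, where $1\le N\le kd^2$. There are at most $((N+d+1)L)^{2N+d}$ shapes. Each computes a convolution whose taps $\hat G_j$ are polynomials of degree at most $NL$ in the $N$ constants.

Choosing inputs with suitable signs shows that each entry of $\hat G_j-G_j$ has absolute sum at most $\varepsilon$ over $j<L$. Hence $kd\sum_{j<L}\lambda_{ij}\hat G_j$ approximates $g_i$ entrywise within
$$2kd\,\varepsilon^{3/4}\le\varepsilon^{1/4}/3.$$

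Apply Lemma 12 with $\nu=kd^2$ and $q=\lfloor\varepsilon^{-1/4}\rfloor$. The logarithms of $N$, $d$, $k$ and $L$ are all $O(\ell)$, so
$$kd^2\log q\le O\big((N+d)\ell\big).$$
As $k$ is large, this forces $N=\Omega(kd^2)$.

**Upper bound.** We include the standard interpolation argument, so that no conditioning assumption is needed. Let $i_*=\lceil\log_2L\rceil$. Cover $[0,1]$ by the intervals $[1-2^{1-i},1-2^{-i}]$, for $1\le i\le i_*$, together with $[1-2^{-i_*},1]$. Reflect them to cover $[-1,0]$.

For each interval, take the concentric disc whose radius is three half-lengths. On this disc, $|z^j|\le e$ for all $j<L$. A function that is analytic and bounded by $M$ in the Bernstein ellipse of parameter 2 has Chebyshev interpolation error at most $4M2^{-p}$ at degree $p$ [25, Theorem 8.2]. The disc contains this ellipse.

We obtain $h=O(\log L\log(L/\varepsilon))$ fixed nodes $\alpha_i$, and functions $\lambda_i$, such that
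$$\Big|\alpha^j-\sum_i\lambda_i(\alpha)\alpha_i^j\Big|\le\varepsilon/L\qquad(|\alpha|\le1,\ j<L).$$
Run $x_t^{(i)}=\alpha_ix_{t-1}^{(i)}+u_t$ and output $\sum_iC\lambda_i(A)B\,x_t^{(i)}$. This generator is $\varepsilon$-accurate and costs $h(d^2+d)=O(d^2\ell\log L)$. ∎

### A.6 Analysis of the Corollaries

**Proof of Corollary 5.** The eigenvector equation and Cauchy–Schwarz give
$$\phi_i=\sigma_i^{-1}\int_0^1\mu_L(\alpha)\langle\mu_L(\alpha),\phi_i\rangle\,d\alpha,\qquad\int_0^1|\langle\mu_L(\alpha),\phi_i\rangle|\,d\alpha\le\sigma_i^{1/2}.$$
By Carathéodory's theorem, $\sigma_i^{1/2}\phi_i$ is a finite convex combination of vectors $\pm(\alpha^j)_{j<L}$ with $\alpha\in[0,1]$. By (2), the STU kernel divided by $s=2k/(\varepsilon\sqrt{\sigma_k})$ agrees with a member of $\mathcal S_d$ up to the horizon.

The leading $k\times k$ block of $Z_L$ is $Z_k$, with entries $2/((i+j)^3-(i+j))$ for $1\le i,j\le k$. It is positive definite, its trace is below 1, and its entries have denominators dividing $(2k+1)!$. Interlacing gives
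$$\sigma_k\ge\lambda_{\min}(Z_k)\ge\det Z_k\ge((2k+1)!)^{-k}.$$
Hence $\log(s/\varepsilon)=O(k^3+\ell)$. Apply Theorem 2 with accuracy $\varepsilon/s$, and multiply the output by $s$.

For the lower bound, take the system of Theorem 1 for accuracy $2\varepsilon$. It has the form (2), with poles in $[0,1-1/n]$ and $n\le\ell\le L$. Project each of its geometric sequences onto the first $k$ filters. By Section 4.2, some $k=O(\log L\log(L/\varepsilon))$ gives an STU layer within $\varepsilon$ of the system. Its weights have norm at most $\sqrt n\le1/\varepsilon$. An $\varepsilon$-accurate generator for this layer is $2\varepsilon$-accurate for the system, so Theorem 1 applies. ∎

**Proof of Corollary 6.** Fix an integer $W\ge1$. Consider those $g\in[-1,1]^\nu$ for which $\rho g$ has an exact generator of horizon $n$, gain at most $W$, and at most $d^2n\log_2n/400$ instructions. Such a generator violates (5) for every $\varepsilon\le1/W$. Letting $\varepsilon\to0$ in Proposition 8 shows that these $g$ form a null set. The union over all integers $W$ is also null, and any $g$ outside it gives the required taps. ∎
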